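\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{Lower Bounds for Enclosing the Solutions of\\ Preconditioned Interval Linear Equations in a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interval linear systems with identity midpoint, and ask how far Hlad\'ik's operator and magnitude method can be extended to a box that need not contain all solutions. Approximating the magnitude of the solutions in the box within any constant factor is at least as hard as detecting a triangle in a graph, and approximating their hull is at least as hard as detecting a 4-clique. This holds as soon as the row-sum norm of the radius matrix may exceed one by a fixed amount. For arbitrarily small norms, the hull remains triangle-hard. We match the first two bounds by exact methods using $O(n^3)$ and $O(n^4)$ arithmetic operations. Under the combinatorial clique hypothesis, no combinatorial algorithm has a smaller exponent. For branch-free programs built from inclusion isotone binary interval operations, the lower bounds $n^3$ and $n^4$ hold unconditionally, up to logarithmic factors.
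\end{abstract}

\section{Introduction}

We are given a system of linear equations with interval coefficients and a box, and we want to enclose the solutions that lie in the box. This task arises in every step of the interval Newton method of Hansen and Sengupta \cite{HanSen}. It is usually handled by preconditioning followed by the interval Gauss--Seidel method \cite{Neu}. For boxes that contain all solutions, Hlad\'ik \cite{Hla} found a sharper operator of about the same cost. We determine what such an improvement costs for a general box.

Intervals, boxes and interval matrices are written in boldface. For $\iv{x}=[\underline{x},\overline{x}]$, the midpoint is $x^c$, the radius is $\rad\iv{x}$, and the magnitude is $\Mag\iv{x}=\max(|\underline{x}|,|\overline{x}|)$. The interval hull of a bounded set $S$ is $\square S$, and $\Mag S:=\Mag\square S$. Inequalities between vectors are entrywise, $t^+:=\max(t,0)$, and $\|\cdot\|$ is the maximum norm or the induced row-sum norm.

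As in \cite{Hla}, the system $\iv{A}x=\iv{b}$ has already been preconditioned, so that $\iv{A}=[I_n-\Delta,I_n+\Delta]$ with $\Delta\geq0$. By the Oettli--Prager theorem \cite{OetPra}, its solution set is
\begin{equation}\label{eqOP}
\Sigma=\{x\in\R^n:\ |x-b^c|\leq\Delta|x|+\rad\iv{b}\}.
\end{equation}
Our starting point is the following result. Its first part goes back to \cite{Neu}.

\begin{theorem}[Hlad\'ik \cite{Hla}]\label{thmHla}
Let the spectral radius satisfy $\rho(\Delta)<1$, and put $u:=(I_n-\Delta)^{-1}\Mag\iv{b}$ and $d_i:=((I_n-\Delta)^{-1})_{ii}$.
\begin{enumerate}
\item The set $\Sigma$ and the limits of the Gauss--Seidel and Krawczyk iterations, started from an enclosure of $\Sigma$, all have magnitude $u$.
\item If $\Sigma\subseteq\iv{x}$ and $0\leq\gamma_i\leq1-\Delta_{ii}-1/d_i$, then
\begin{equation}\label{eqOper}
(\square\Sigma)_i\subseteq
\frac{\iv{b}_i+\bigl(\sum_{j\neq i}\Delta_{ij}\Mag\iv{x}_j-\gamma_iu_i\bigr)[-1,1]}{1+(\Delta_{ii}+\gamma_i)[-1,1]}.
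\end{equation}
\end{enumerate}
\end{theorem}

The magnitude method applies \eqref{eqOper} to $\iv{x}=[-u,u]$. With the largest admissible $\gamma$ it gives the exact hull, known from the Hansen--Bliek--Rohn formula \cite{NinKea,Roh}. Thus the magnitude of $\Sigma$ costs one linear system, and its hull costs one matrix inversion. Moreover, the Krawczyk limit has radius $u-|b^c|$ and $b^c\in\Sigma$, so even this enclosure is at most twice as wide as the hull.

From now on, $\iv{x}$ and $\Delta\geq0$ are arbitrary, and we study the truncated solution set
$$
S:=\Sigma\cap\iv{x}.
$$
Both the operator and the factor two fail for this set.

\begin{example}
Let $\Delta=\left(\begin{smallmatrix}0&1/2\\1/2&0\end{smallmatrix}\right)$, $\iv{b}=(1,1)^T$ and $\iv{x}=[0,1]^2$. Then $u=(2,2)^T$, and for $\gamma_1=1/4$ the right-hand side of \eqref{eqOper} is $[4/5,4/3]$. The point $(1/2,1)^T\in S$ is lost.

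Next, let $\Delta=\left(\begin{smallmatrix}0&0\\1/2&0\end{smallmatrix}\right)$, $\iv{b}=([0,1],1/2)^T$ and $\iv{x}=([0,1],0)^T$. The Gauss--Seidel method leaves $\iv{x}$ unchanged, although $S=\{(1,0)^T\}$.
\end{example}

We allow both an overestimation factor $\kappa\geq1$ and a tolerance $\eps\geq0$. Let $S^\eps$ be the truncated solution set obtained when $[-\eps,\eps]$ is added to every entry of $\iv{b}$. Given data with $S\neq\emptyset$, the \emph{magnitude problem} and the \emph{hull problem} ask for a box $\iv{y}\supseteq S$ such that, respectively,
\begin{align}
\Mag\iv{y}&\leq\kappa\Mag S^\eps,\tag{M}\\
\textstyle\sum_i\rad\iv{y}_i&\leq\kappa\textstyle\sum_i\bigl(\rad(\square S^\eps)_i+\eps\bigr).\tag{H}
\end{align}
For $\eps=0$, (H) uses the measure of tightness from \cite{Hla}. The exact problems have $\kappa=1$ and $\eps=0$.

\begin{table}[t]
\caption{Exponents of $n$ in the operation count, for fixed $\eta\in(0,1)$. The upper bounds in the first row assume that $\|\Mag\iv{x}\|/\eps$ is polynomial in $n$; those in the second row hold for the exact problems. The exponents 3 and 4 are optimal among combinatorial algorithms under the clique hypothesis, for constant $\kappa$ and a small enough inverse polynomial $\eps$.}\label{tab}
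\begin{center}
\begin{tabular}{lcc}
\toprule
&magnitude&hull\\
\midrule
$\|\Delta\|\leq1-\eta$&2&3\\
$\|\Delta\|\leq1+\eta$, or $\Delta$ arbitrary&3&4\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} summarizes the outcome. Section~\ref{sLow} contains the main results, namely reductions from clique detection (Theorem~\ref{thmRed}) and unconditional lower bounds for isotone programs (Theorem~\ref{thmIso}). Section~\ref{sUp} gives the upper bounds.

Complexity results for interval equations mostly separate polynomial cases from NP-hard ones; see the survey \cite{HorHlaCer}. We know of no published superquadratic lower bound for the truncated solution set with identity midpoint. The closest lower bound we know is that of Musco et al.\ \cite{Mus}, who reduced triangle detection to accurate approximation of the trace of an inverse. Such a reduction bears on the numbers $d_i$, but it cannot exclude constant factors, since $\Sigma$ is enclosed within a factor of two without them. Besting, Hoefer and Huth \cite{Bes} compute extremal fixed points of monotone piecewise linear maps in financial networks by following linear pieces; our exact method is of the same kind. Other borrowed ideas are credited where they are used.

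\section{Lower bounds}\label{sLow}

In this section, $\kappa\geq1$ and a rational $\eta\in(0,1)$ are fixed, and implied constants may depend on them. Graphs have the vertex set $\{1,\dots,m\}$, where $m$ is sufficiently large. We identify a graph with its adjacency matrix $G$.

\begin{theorem}\label{thmRed}
There is a constant $c$ such that the following reductions work for every $\eps\in[0,n^{-c}]$.
\begin{enumerate}
\item[(a)] Detecting a 4-clique reduces to one instance of {\rm(H)} with $\|\Delta\|\leq1+\eta$ and $n=O(m\log m)$.
\item[(b)] Detecting a triangle reduces to one instance of {\rm(M)} with $\|\Delta\|\leq1+\eta$ and $n=O(m\log m)$.
\item[(c)] Detecting a triangle reduces to one instance of {\rm(H)} with $\|\Delta\|\leq\eta$ and $n=O(m)$.
\end{enumerate}
All data are rationals with $O(\log n)$ bits. Each reduction takes $O(n^2)$ operations, plus two products of $m\times m$ matrices in case (a).
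\end{theorem}

The combinatorial clique hypothesis states that, for fixed $\nu\geq3$, no combinatorial algorithm detects a $\nu$-clique in $O(m^\tau)$ operations with $\tau<\nu$; see \cite{AbbBacVas}. The customary, informal word ``combinatorial'' excludes fast matrix multiplication. We count arithmetic operations and comparisons, and read the hypothesis in this model. Theorem~\ref{thmRed} then yields the exponents 3 and 4 in Table~\ref{tab}.

The reductions themselves apply to all algorithms. For instance, a formula for $\square S$ using $O(n^{0.6})$ inversions of $n\times n$ matrices and $O(n^{2.98})$ other operations would detect 4-cliques in $O(m^{2.99})$ operations. The algorithm of \cite{EisGra}, which uses fast matrix multiplication, needs $\Omega(m^3)$ operations whatever the exponent of matrix multiplication is.

\subsection{Networks of inequalities}

A \emph{network} has finitely many variables $y_v$. Each has a \emph{capacity} $c_v$ and ranges over $[0,c_v]$, unless we explicitly fix its value. Each variable is either free or subject to one constraint
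\begin{equation}\label{eqGate}
y_v\leq(\alpha_v^Ty-\theta_v)^+,
\end{equation}
with a weight vector $\alpha_v\geq0$ and a threshold $\theta_v\geq0$. A \emph{$\delta$-solution} respects the ranges and violates each constraint by at most $\delta$. A \emph{solution} is a $0$-solution.

\begin{proposition}\label{propNet}
Let $\lambda>1$, let $L\geq1$ be an integer, and put $\Lambda:=\lambda^L$. Consider a network with $N$ variables in which every threshold, and the total weight of every constraint, is at most $\Lambda$. There is a truncated system with $\|\Delta\|\leq\lambda$ and at most $(L+2)N$ unknowns, including the $y_v$, such that
\begin{enumerate}
\item every solution of the network extends to a point of $S$;
\item every point of $S^\eps$ restricts to a $\delta$-solution, where $\delta=(L+2)\Lambda\eps$;
\item the auxiliary unknowns belong to constrained variables, and those of $y_v$ range over intervals of width at most $c_v+1$;
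\item the weights affect neither $\iv{b}$ nor $\iv{x}$, and each entry of $\Delta$ is a constant or a weight divided by $\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
The ranges of the variables become entries of $\iv{x}$. A free variable gets a zero row of $\Delta$ and the right-hand side $[0,c_v]$. For a constrained variable, put $\vartheta:=\theta_v/(2\Lambda)$ and introduce unknowns $p\in[-\vartheta,\vartheta+c_v]$ and $q_0,\dots,q_{L-1}\in[0,c_v]$. Write $q_L:=y_v$. The rows of \eqref{eqOP} belonging to $p,q_0,\dots,q_L$ are
$$
|p+\vartheta|\leq\alpha_v^T|y|/\Lambda,\qquad
|q_0+\vartheta|\leq|p|,\qquad
|q_l|\leq\lambda|q_{l-1}|,\quad l=1,\dots,L.
$$
The norm bound and parts 3 and 4 are immediate.

Consider a solution of the network. If $y_v=0$, take $p=-\vartheta$ and $q_l=0$. Otherwise $y_v+\theta_v\leq\alpha_v^Ty$, and we take $p=\vartheta+y_v/\Lambda$ and $q_l=\lambda^{l-L}y_v$. This proves part 1.

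At a point of $S^\eps$, the first row and $p\geq-\vartheta$ give $|p|\leq\max(\vartheta,\alpha_v^Ty/\Lambda-\vartheta+\eps)$. Hence $q_0\leq(\alpha_v^Ty-\theta_v)^+/\Lambda+2\eps$. The remaining rows give $y_v\leq\Lambda q_0+L\Lambda\eps$, which proves part 2.
\end{proof}

\subsection{Reductions from clique detection}\label{ssRed}

The four vertices $i,j,k,l$ of a clique are found in different ways. The vertex $i$ corresponds to the endpoint of the hull that is being computed. The vertex $j$ is the first position at which a chain of variables is nonzero. The pair $k,l$ is found by linear maps, whose output feeds back into the chain and supports it at position $j$.

The chain can only be switched on along a whole tail $j,\dots,m$, so we need weights that recover column $j$ of $G$ from a tail. For a matrix $W\geq0$ and capacities $1\geq c_1\geq\dots\geq c_m>0$, put
$$
\tau_{ij}:=\sum_{k,l}G_{jk}G_{ik}G_{kl}G_{il}G_{lj},\qquad
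T_{ij}:=\sum_{k,l}G_{jk}G_{ik}G_{kl}G_{il}\sum_{h\geq j}W_{lh}c_h.
$$
The number $\tau_{ij}$ counts ordered pairs of adjacent common neighbours of $i$ and $j$, so it is even. Thus $i$ lies in a 4-clique if and only if $G_{ij}=1$ and $\tau_{ij}\geq2$ for some $j$. We need numbers $\theta_{ij}$ with
\begin{equation}\label{eqGap}
T_{ij}\geq\theta_{ij}+c_j\ \text{ if }\tau_{ij}>0,\qquad
T_{ij}\leq\theta_{ij}-c_j/2\ \text{ if }\tau_{ij}=0.
\end{equation}
We use two choices.

The \emph{telescoping choice} has small integer data. With $G_{l,m+1}:=0$, it is
$$
W_{lh}:=1+G_{lh}-G_{l,h+1},\qquad c_h:=1,\qquad
\theta_{ij}:=1+(m-j+1)\sum_kG_{jk}G_{ik}(G^2)_{ik}.
$$
Here $\sum_{h\geq j}W_{lh}=G_{lj}+m-j+1$. Therefore $T_{ij}=\tau_{ij}+\theta_{ij}-1$, and \eqref{eqGap} holds. All $\theta_{ij}$ are obtained from two matrix products. For a single $i$, two matrix-vector products suffice.

The \emph{geometric choice} is monotone in $G$ and will be needed in Section~\ref{ssIso}. It is
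$$
W:=G,\qquad c_h:=(2m^3)^{-h},\qquad\theta_{ij}:=c_j.
$$
The terms with $h>j$ contribute at most $c_j/2$ to $T_{ij}$, so $0\leq T_{ij}-\tau_{ij}c_j\leq c_j/2$. Again \eqref{eqGap} holds.

For both choices, $\sum_hW_{lh}c_h\leq m+1$, and $T_{ij},\theta_{ij}\in[0,2m^3]$. Put $B:=3m^3$ and $K:=m^5$. The network $\mathcal{N}$ has free variables $\xi_1,\dots,\xi_m\in[0,K]$ and the following constrained variables, with all indices running from $1$ to $m$:
\begin{align*}
z_0&\leq\bigl(\textstyle\sum_h\xi_h-mK+1\bigr)^+,&&\text{capacity }1,\\
s_i&\leq\bigl(\textstyle\sum_{h\neq i}\xi_h-(m-1)K+1\bigr)^+,&&\text{capacity }1,\\
\mu_k&\leq\textstyle\sum_iG_{ik}s_i,&&\text{capacity }1,\\
v_l&\leq\bigl(\textstyle\sum_hW_{lh}z_h+B\mu_l-B\bigr)^+,&&\text{capacity }B,\\
w_k&\leq\bigl(\textstyle\sum_lG_{kl}v_l+B\mu_k-B\bigr)^+,&&\text{capacity }B,\\
t_j&\leq\bigl(\textstyle\sum_kG_{jk}w_k+\sum_i(B-\theta_{ij})s_i+B\mu_j-2B\bigr)^+,&&\text{capacity }c_j,\\
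z_j&\leq z_{j-1}+t_j,&&\text{capacity }c_j.
\end{align*}
The variables $s_i$ imitate the pseudo-complements of Berkowitz \cite{Ber}. All total weights and thresholds are at most $m^6$.

\begin{proposition}\label{propScan}
For either choice, the network $\mathcal{N}$ has the following properties.
\begin{enumerate}
\item There is a solution with $\xi_1=\dots=\xi_m=K$ and $z_m=c_m$.
\item If $i$ lies in a 4-clique, there is a solution with $\xi_i=0$ and $z_m=c_m$.
\item Let $\Lambda\geq m^6$ and
\begin{equation}\label{eqDelta}
(2\Lambda)^4(2m+1)\delta\leq c_m/2.
\end{equation}
If $i$ lies in no 4-clique, then every $\delta$-solution with $\xi_i\leq K-1$ has $z_m\leq(2m+1)\delta<c_m$.
\end{enumerate}
Parts 2 and 3 remain valid if the numbers $\theta_{i'j}$ with $i'\neq i$ are replaced by zeros.
\end{proposition}

\begin{proof}
For part 1, take $z_0=1$ and $z_j=c_j$ for all $j$, and set $s,\mu,v,w,t$ to zero.

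For a pair $(i,j)$, define \emph{nominal values} as follows. The vector $s$ is the $i$th unit vector, $z_h=0$ for $h<j$, $z_h=c_h$ for $h\geq j$, and
$$
\mu_k=G_{ik},\qquad v_l=G_{il}\sum_{h\geq j}W_{lh}c_h,\qquad w_k=G_{ik}\sum_lG_{kl}v_l.
$$
Since $m(m+1)\leq B$, these values respect the capacities and satisfy the constraints of $\mu,v,w$ with equality. At these values, the expression in parentheses in the constraint of $t_j$ equals
$$
E_{ij}:=T_{ij}-\theta_{ij}-B(1-G_{ij}).
$$

For part 2, let $j$ be another vertex of the clique. Then $E_{ij}\geq c_j$ by \eqref{eqGap}. Take the nominal values, $\xi_i=0$ and $t_j=c_j$. Set the other entries of $\xi$ to $K$ and the other entries of $t$ to zero. All constraints hold, because the capacities $c_h$ are nonincreasing.

For part 3, note that $E_{ij}\leq-c_j/2$ for every $j$. This follows from \eqref{eqGap} if $G_{ij}=1$, and from $T_{ij}\leq2m^3$ otherwise. The assumption $\xi_i\leq K-1$ gives $z_0\leq\delta$ and $s_h\leq\delta$ for $h\neq i$. We prove $z_j\leq(2j+1)\delta$ by induction on $j$.

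Put $\delta':=(2m+1)\delta$. By the induction hypothesis and the capacities, the entries of $s$ and $z$ exceed their nominal values for $(i,j)$ by at most $\delta'$. If the inputs of a constraint exceed their nominal values by at most $e\geq\delta$, then its variable does so by at most $\Lambda e+\delta\leq2\Lambda e$. Apply this to $\mu$, $v$ and $w$ in turn. The expression in the constraint of $t_j$ is then at most $E_{ij}+(2\Lambda)^4\delta'\leq0$. Hence $t_j\leq\delta$ and $z_j\leq z_{j-1}+2\delta$, as required.

Of the numbers $\theta_{i'j}$ with $i'\neq i$, we used only that they lie in $[0,B]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRed}]
In cases (a) and (b), we use the telescoping choice. We apply Proposition~\ref{propNet} with $\lambda=1+\eta$ and the least $L$ such that $\Lambda\geq m^6$. Then $L=O(\log m)$, $\Lambda\leq2m^6$ and $m\leq n=O(m\log m)$. Condition \eqref{eqDelta} holds if $c$ is large enough.

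(a) Fix $z_m=c_m$ in $\mathcal{N}$. By Proposition~\ref{propScan}, $S$ is nonempty, and the interval returned for each $\xi_i$ contains $K$. If $G$ has a 4-clique, then one of these intervals also contains $0$.

If $G$ has no 4-clique, then $\xi_i>K-1$ on $S^\eps$ for every $i$. All other unknowns range over intervals of width at most $B+1$. The right-hand side of (H) is therefore $O(nB)=O(m^4\log m)$, which is less than $K/2$. So none of the intervals returned for the $\xi_i$ contains $0$.

(b) Add to the given graph a vertex adjacent to all others, give it the number $1$, and build $\mathcal{N}$ for the enlarged graph. Vertex $1$ lies in a 4-clique if and only if the given graph has a triangle. Fix $\xi_1=0$, leave $z_m\in[0,c_m]$, and put $\theta_{ij}=0$ for $i\neq1$. The zero vector solves the network, so $S\neq\emptyset$.

If there is a triangle, the interval returned for $z_m$ contains $c_m$. Otherwise its magnitude is at most $\kappa(2m+1)\delta$, which is less than $c_m$ by \eqref{eqDelta}.

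(c) Keep the variables $\xi,z_0,s,\mu$ of $\mathcal{N}$. Replace the others by variables of capacity one with the constraints
$$
v_k\leq\sum_lG_{kl}\mu_l,\qquad t_k\leq(v_k+\mu_k-1)^+,\qquad z\leq z_0+\sum_kt_k,
$$
and fix $z=1$. There is a solution with all $\xi_i=K$ and $z_0=1$. For a vertex $i$, take as nominal values $z_0=0$, the $i$th unit vector $s$, and
$$
\mu_k=G_{ik},\qquad v_k=\min(1,(G^2)_{ik}),\qquad t_k=(v_k+\mu_k-1)^+.
$$
Then $t_k=1$ if $ik$ is an edge of a triangle, and $t_k=0$ otherwise. If $i$ lies in a triangle, this gives a solution with $\xi_i=0$. If it does not, the error estimate from Proposition~\ref{propScan} shows that a $\delta$-solution with $\xi_i\leq K-1$ would have $1=z\leq(2\Lambda)^4\delta$.

Apply Proposition~\ref{propNet} with $L=1$ and $\lambda=\Lambda=m^6$, so that $n=O(m)$. The digraph with an arc $j\to i$ whenever $\Delta_{ij}>0$ is acyclic, and its paths have at most 15 arcs. Let $D_i$ be the length of the longest path ending in $i$ when $G$ is complete, and put $\beta:=\eta/\Lambda$. Multiply the $i$th unknown and the $i$th row of \eqref{eqOP} by $\beta^{D_i}$. This preserves the identity midpoint and multiplies each nonzero $\Delta_{ij}$ by $\beta^{D_i-D_j}\leq\beta$. Hence the new norm is at most $\eta$.

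The scaling leaves the $\xi_i$ unchanged and enlarges no interval. A tolerance $\eps$ after scaling corresponds to at most $\eps\beta^{-15}$ before it. We may thus take $\delta=3\Lambda\eps\beta^{-15}$, and $(2\Lambda)^4\delta<1$ if $c$ is large enough. The argument of case (a) now applies.

In all three cases, the claims on bit length and operation count follow from the explicit formulae.
\end{proof}

\subsection{Isotone programs}\label{ssIso}

An \emph{isotone program} for dimension $n$ is a fixed sequence of instructions. Its values are closed intervals, possibly empty or unbounded, and its inputs are the entries of $\iv{A}$, $\iv{b}$ and $\iv{x}$. Each instruction applies an arbitrary inclusion isotone operation to at most two earlier values. Some $n$ of the values are designated as the output.

The model includes constants, interval arithmetic, intersection and the hull of a union. It covers any fixed number of Gauss--Seidel or Krawczyk steps, interval Gaussian elimination with a fixed pivot order, and Strassen's algorithm in interval arithmetic. It excludes general branching and non-isotone operations such as taking midpoints.

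\begin{theorem}\label{thmIso}
Let $\eps=0$. An isotone program for dimension $n$ has length
\begin{enumerate}
\item[(a)] $\Omega(n^4/\log^{16}n)$ if it solves {\rm(H)} whenever $\|\Delta\|\leq1+\eta$;
\item[(b)] $\Omega(n^3/\log^{9}n)$ if it solves {\rm(M)} whenever $\|\Delta\|\leq1+\eta$;
\item[(c)] $\Omega(n^3/\log^{6}n)$ if it solves {\rm(H)} whenever $\|\Delta\|\leq\eta$.
\end{enumerate}
\end{theorem}

We need a bound for monotone circuits with real values. The method is due to Razborov \cite{Raz} and Alon and Boppana \cite{AloBop}, and was extended to real gates by Pudl\'ak \cite{Pud}; see also \cite{HakCoo,Juk}. We prove the version for small cliques and four arguments that we use.

\begin{proposition}\label{propMon}
Let $\nu\in\{3,4\}$. Consider a circuit whose inputs are the edge indicators of a graph and whose gates are nondecreasing functions $[-\infty,\infty]^4\to[-\infty,\infty]$. If it outputs $1$ on graphs with a $\nu$-clique and $0$ on the others, then it has $\Omega(m^\nu/\log^{\nu(\nu-1)}m)$ gates.
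\end{proposition}

\begin{proof}
We may assume that the number $N$ of gates is at most $m^\nu$. Choose an integer $p=O(\log m)$ with $m^{3\nu}(7/9)^p<2/9$. A set of vertices is \emph{small} if it has fewer than $\nu$ elements. A \emph{sunflower} with core $C$ consists of $p$ distinct sets whose pairwise intersections all equal $C$. By the Erd\H{o}s--Rado lemma \cite{ErdRad}, any family of more than $r!(p-1)^r$ sets of size $r$ contains a sunflower.

For each node $g$, we define a nondecreasing function $a_g$ on small sets. For an input, $a_g(U)$ is $1$ if $U$ contains its edge and $0$ otherwise. For a gate $g=\psi(g_1,\dots,g_4)$, start with
$$
a_g(U):=\psi(a_{g_1}(U),\dots,a_{g_4}(U)).
$$
While there is a sunflower $U_1,\dots,U_p$ of small sets whose core satisfies $a_g(C)<a:=\min_ta_g(U_t)$, replace $a_g(U)$ by $\max(a_g(U),a)$ for all small $U\supseteq C$. Such a \emph{raising} preserves monotonicity and creates no new value. There are at most $m^\nu$ small sets, so there are at most $m^{2\nu}$ raisings per gate.

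Call $U$ \emph{critical} if the final value $a_g(U)$ exceeds the value of every proper subset. Critical sets of equal size contain no sunflower, since it would allow another raising. Hence the union $V_g$ of the critical sets has $O(p^{\nu-1})$ elements. A minimal subset of $U$ with the same value as $U$ is critical, so
\begin{equation}\label{eqLocal}
a_g(U)=a_g(U\cap V_g).
\end{equation}

At most $O(Np^{\nu(\nu-1)})$ sets of size $\nu$ are contained in $V_{g_1}\cup\dots\cup V_{g_4}$ for some gate. It suffices to show that every set of size $\nu$ is among them. Suppose that $Q$ is not, and let $K_Q$ be the graph whose edges are the pairs in $Q$.

We claim that $g(K_Q)\leq\max_{U\subsetneq Q}a_g(U)$ for all nodes. This is clear for inputs. For a gate, $U:=Q\cap(V_{g_1}\cup\dots\cup V_{g_4})$ is a proper subset of $Q$. Induction, \eqref{eqLocal} and monotonicity give $g_r(K_Q)\leq a_{g_r}(U)$ for $r=1,\dots,4$, so $g(K_Q)\leq a_g(U)$. In particular, the output node $o$ satisfies $a_o(U^*)\geq1$ for some small $U^*$.

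Now colour the vertices independently and uniformly with $\nu-1$ colours, and let $H$ join all pairs of different colours. Call a set \emph{rainbow} if its colours are distinct. A small set is rainbow with probability at least $2/9$. Given a rainbow colouring of the core of a sunflower of small sets, its members are rainbow independently, each with probability at least $2/9$. By the choice of $p$, there is therefore a colouring for which $U^*$ is rainbow and every sunflower used in a raising has a rainbow member whenever its core is rainbow.

For this colouring, $a_g(U)\leq g(H)$ for every node $g$ and every rainbow $U$. Indeed, this holds for inputs and passes to the initial function of a gate by monotonicity. If a raising affects a rainbow set, then its core is rainbow. So is some $U_t$, and the new value is at most $a_g(U_t)\leq g(H)$. We conclude that $o(H)\geq1$, although $H$ has no $\nu$-clique.
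\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmIso}]
Use the reductions of Theorem~\ref{thmRed}, with the geometric choice in cases (a) and (b). Their correctness proofs still apply, since $\delta=0$. Take $m=\Theta(n/\log n)$ in these two cases and $m=\Theta(n)$ in case (c). Pad the system to dimension $n$ with zero rows, columns and intervals. By part 4 of Proposition~\ref{propNet}, each input interval is constant or grows with one edge indicator. The scaling in case (c) does not depend on $G$, so it preserves this property.

Encode an interval $J$ by the pair $(\sup(-J),\sup J)$, with $\sup\emptyset=-\infty$. Decode any pair $(a,a')$ as $\{t\in\R:-a\leq t\leq a'\}$. Both maps are monotone. Hence every instruction becomes two nondecreasing gates with four arguments, and $O(n^2)$ gates produce the inputs.

The final test asks whether some lower endpoint for $\xi_1,\dots,\xi_m$ is at most $0$ or, in case (b), whether the upper endpoint for $z_m$ is at least $c_m$. It takes $O(m)$ nondecreasing gates. Proposition~\ref{propMon}, with $\nu=4$ in case (a) and $\nu=3$ otherwise, gives the bounds.
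\end{proof}

\section{Matching methods}\label{sUp}

We first extend part 1 of Theorem~\ref{thmHla}. Let $h_j$ be the least distance between a point of $\iv{x}_j$ and a point of $\iv{b}_j$. For $s\in\R$ and $z\in\R^n$, put
$$
\varphi_j(s):=\max\bigl\{0,\ \min(\overline{x}_j,\overline{b}_j+s),\ \min(-\underline{x}_j,s-\underline{b}_j)\bigr\},
\qquad f_j(z):=\varphi_j((\Delta z)_j).
$$
For $s\geq0$, the interval $\iv{x}_j\cap(\iv{b}_j+[-s,s])$ is nonempty exactly when $s\geq h_j$, and then its magnitude is $\varphi_j(s)$. The function $\varphi_j$ is continuous and piecewise linear, with slopes $0$ and $1$ and at most six breakpoints.

The map $f$ is monotone, with values in $[0,\Mag\iv{x}]$. Its iterates from $\Mag\iv{x}$ therefore decrease to a fixed point $z^*$, which dominates every $z\geq0$ with $z\leq f(z)$. Likewise, for a fixed index $i$ and $t\geq0$, there is a greatest vector $z\geq0$ with $z_i=t$ and $z_j\leq f_j(z)$ for $j\neq i$. We denote it by $z^*(t)$. It satisfies these inequalities with equality and is nondecreasing in $t$. The next statement is an instance of the principle behind max-closed constraints \cite{JeaCoo}.

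\begin{proposition}\label{propFix}
We have $S\neq\emptyset$ if and only if $\Delta z^*\geq h$, and then $\Mag S=z^*$. A number $\xi\in\iv{x}_i$ is the $i$th entry of a point of $S$ if and only if
\begin{equation}\label{eqProj}
(\Delta z^*(|\xi|))_j\geq h_j\quad(j\neq i),\qquad
|\xi-b_i^c|\leq(\Delta z^*(|\xi|))_i+\rad\iv{b}_i.
\end{equation}
\end{proposition}

\begin{proof}
If $x\in S$, then \eqref{eqOP} gives $\Delta|x|\geq h$ and $|x|\leq f(|x|)$. Hence $|x|\leq z^*$ and $\Delta z^*\geq h$. Conversely, let $s:=\Delta z^*\geq h$. Choose $x_j\in\iv{x}_j\cap(\iv{b}_j+[-s_j,s_j])$ of largest absolute value. Then $|x|=f(z^*)=z^*$, so $x\in S$. The same argument with $x_i=\xi$ held fixed proves the second claim.
\end{proof}

The Krawczyk iterates $\iv{x}^0:=\iv{x}$, $\iv{x}^{k+1}:=\iv{x}\cap(\iv{b}+(\Delta\Mag\iv{x}^k)[-1,1])$ contain $S$ and have magnitudes $f^k(\Mag\iv{x})$ as long as they are nonempty. The Gauss--Seidel iterates, intersected with the current box, lie between $S$ and the Krawczyk iterates. So both limits have the exact magnitude whenever $S\neq\emptyset$, and the lower bounds for (M) also apply to computing these limits.

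For norms below one, this iteration and the usual shaving of bounds \cite{Lho} give the first row of Table~\ref{tab}.

\begin{proposition}
Let $\|\Delta\|\leq1-\eta$, $\eps>0$ and $P:=\log(2+\|\Mag\iv{x}\|/\eps)$. For $\kappa=1$, problem {\rm(M)} can be solved in $O(n^2P/\eta)$ operations and problem {\rm(H)} in $O(n^3P^2/\eta)$ operations.
\end{proposition}

\begin{proof}
The map $f$ is a contraction with factor $1-\eta$. After $k=O(P/\eta)$ steps, either an iterate is empty or $\|\Mag\iv{x}^k-\Mag\iv{x}^{k+1}\|\leq\eps$. In the latter case, a vertex $x$ of $\iv{x}^{k+1}$ with $|x|=\Mag\iv{x}^{k+1}$ belongs to $S^\eps$. This solves (M).

Applied to $\{x\in\iv{x}:x_i\leq\xi\}$, the same procedure either proves that this box misses $S$ or finds a point of $S^\eps$ in it. For $\xi=\overline{x}_i$ it finds a point. If it also does so for $\xi=\underline{x}_i$, keep this endpoint. Otherwise bisect, with the first outcome at the left end and the second at the right end. After $O(P)$ tests, the left end is a lower bound for $x_i$ on $S$ and is at most $\eps$ below its minimum on $S^\eps$. Treating all $2n$ endpoints in this way solves (H).
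\end{proof}

\subsection{Exact method}

For general $\Delta$, we trace $z^*(t)$ as $t$ decreases. The pivoting is in the spirit of Chandrasekaran's method for complementarity problems \cite{Cha} and of \cite{Bes}.

Fix $i$. The state consists of a vector $z$ and an index set $F$ with $i\notin F$. Let $\ell_j$ be the largest breakpoint of $\varphi_j$ strictly below $(\Delta z)_j$, or $-\infty$ if there is none. Let $\sigma_j$ be the slope of $\varphi_j$ between $\ell_j$ and $(\Delta z)_j$. Put
$$
C:=\diag(\sigma)\Delta,\qquad r:=z-f(z).
$$
For $k\notin F$, the direction $y^k$ has $y^k_k=1$, $y^k_F=(I-C_{FF})^{-1}C_{Fk}$, and zeros elsewhere.

\begin{alg}\label{algDesc}
Start with $F:=\emptyset$ and $z:=\Mag\iv{x}$, and increase $z_i$ by one. Repeat the following steps while $z_i>0$.
\begin{enumerate}
\item Choose $k$ by the first applicable rule:

(A) $k\notin F\cup\{i\}$ and $r_k>0$;\quad
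(B) $k\notin F\cup\{i\}$ and $(Cy^i)_k>0$;\quad
(C) $k=i$.
\item Put $\tau_1:=\sup\{\tau\geq0:\Delta(z-\tau y^k)\geq\ell\}$ and $\pi:=1-(Cy^k)_k$. Under rule (C), put $\tau_2:=z_i$. Otherwise put $\tau_2:=r_k/\pi$ if $\pi>0$, and $\tau_2:=\infty$ if $\pi\leq0$. Let $\tau:=\min(\tau_1,\tau_2)$.
\item Under rule (C), record that $z^*(z_i-\tau')=z-\tau'y^i$ for $0<\tau'\leq\tau$.
\item Replace $z$ by $z-\tau y^k$. If $\tau=\tau_1$, remove from $F$ every $j$ for which $(\Delta z)_j$ has reached $\ell_j$. If $\tau<\tau_1$ and $k\neq i$, add $k$ to $F$. Update $\ell$, $C$ and $r$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thmUp}
For any $\Delta\geq0$, $\iv{b}$ and $\iv{x}$, Algorithm~\ref{algDesc} describes $z^*(t)$ on $[0,\Mag\iv{x}_i]$ by $O(n)$ affine pieces, using $O(n^3)$ exact arithmetic operations and comparisons. Consequently, $O(n^3)$ operations decide whether $S$ is empty and give $\Mag S$, and $O(n^4)$ operations give $\square S$.
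\end{theorem}

\begin{proof}
We maintain three invariants, all of which hold initially:
\begin{enumerate}
\item[(I1)] $r_j\geq0$ for $j\neq i$, and $r_F=0$;
\item[(I2)] $\rho(C_{FF})<1$, so that the directions exist and are nonnegative;
\item[(I3)] $z^*(t)\leq z$ for $0\leq t<z_i$.
\end{enumerate}

On the \emph{cell} $\{z':\ell\leq\Delta z'\leq\Delta z\}$, the map $f$ is affine with matrix $C$. Since $(Cy^k)_F=y^k_F$, a move along $-y^k$ within the cell keeps $r_F=0$. It decreases $r_k$ at the rate $\pi$ and decreases no other residual. This preserves (I1).

If $k$ is added to $F$, then $C$ is unchanged and the new Schur complement in $I-C$ is $\pi>0$. The enlarged principal submatrix thus has a nonnegative inverse, which is equivalent to (I2). Every index whose slope changes leaves $F$, and passing to a principal submatrix preserves (I2).

For (I3), fix $0\leq t<z_i$ and put $v:=z^*(t)\leq z$. We use the following comparison:
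\begin{equation}\label{eqComp}
\text{if $z'$ is in the cell, $z'_F=f_F(z')$, and $v_j\leq z'_j$ for all $j\notin F$, then $v\leq z'$.}
\end{equation}
To prove it, put $w:=(v-z')^+$, which vanishes outside $F$. If $w_j>0$, then $f_j(v)>f_j(z')$, so $\ell_j\leq(\Delta z')_j<(\Delta v)_j\leq(\Delta z)_j$. Therefore $w_j=(C(v-z'))_j\leq(Cw)_j$. Thus $w_F\leq C_{FF}w_F$, and (I2) gives $w=0$. We now distinguish two cases.

1) Rule (A) or (B) is used. We claim that $\tau\leq\tau_0:=z_k-v_k$, which also shows that $\tau$ is finite. Suppose that $\tau_0<\tau$. Then $\Delta(z-\tau_0y^k)>\ell$ in every entry. For small $e>0$, the point
$$
z':=z-\tau_0y^k-ey^i
$$
lies in the cell and has $z'_i\geq t$ and $z'_k=v_k$. By \eqref{eqComp}, $v\leq z'$, so $z'_k=f_k(v)\leq f_k(z')$. On the other hand,
$$
z'_k-f_k(z')=(r_k-\tau_0\pi)+e(Cy^i)_k.
$$
Both summands are nonnegative. The first is positive under rule (A), and the second under rule (B). This contradiction proves the claim. Now \eqref{eqComp} applies to $z-\tau y^k$ and gives (I3).

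2) Rule (C) is used. Let $0<\tau'\leq\tau$ and $z':=z-\tau'y^i$. By \eqref{eqComp}, $z^*(t)\leq z'$ for $0\leq t\leq z'_i$, which preserves (I3). Since neither (A) nor (B) applies, $z'_j=f_j(z')$ for all $j\neq i$. Hence also $z'\leq z^*(z'_i)$, and the recorded piece is correct.

It remains to count operations. An iteration with $\tau=\tau_1$ lowers some $\ell_j$, and so does each removal from $F$. Each $\ell_j$ drops at most six times. Thus there are at most $6n$ such iterations, at most $6n$ removals, and at most $7n$ additions. Any other iteration reaches $z_i=0$ and is the last. The block inversion formulae update $(I-C_{FF})^{-1}$ in $O(n^2)$ operations per addition or removal. The rest of an iteration also costs $O(n^2)$, so the total is $O(n^3)$.

To obtain $z^*$, append an unknown with zero row, column and intervals, and run the algorithm for that index. Proposition~\ref{propFix} then decides emptiness and gives $\Mag S$. To obtain the hull, run it for every $i$. For each recorded piece and each sign of $\xi$, conditions \eqref{eqProj} are $O(n)$ linear inequalities in $\xi$, formed in $O(n^2)$ operations. Solving them gives the projection of $S$ onto the $i$th axis, and hence $(\square S)_i$.
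\end{proof}

\section{Conclusion}

The property behind the magnitude method survives truncation: the classical iterations still have the exact magnitude in the limit. The cheap passage from the magnitude to the hull does not. For combinatorial algorithms under the clique hypothesis, that passage costs a factor of $n$, even if any constant overestimation is accepted. Letting the norm of the radius matrix pass from $1-\eta$ to $1+\eta$ costs another factor of $n$. For isotone programs, the cubic and quartic lower bounds hold, up to logarithmic factors, without any hypothesis.

Some questions remain. For the exact hull with $\rho(\Delta)<1$, our bounds leave the exponent between 3 and 4. Algorithm~\ref{algDesc} branches, so we do not know whether isotone programs can attain the bounds of Theorem~\ref{thmIso}. It is also stated in exact arithmetic, and a verified floating-point version has yet to be developed.

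\end{document}
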